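# Limits of Aggregation for Pure Private Agnostic Learning: Item-Level and User-Level Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Ye showed that pure differential privacy is essentially free for agnostic learning at high accuracy: the coefficient of $1/\alpha^2$ is the VC dimension $d$, not the representation dimension $R$. Their learner minimizes over the entire concept class inside its score. We prove that their bounds cannot be obtained by any adaptive composition of exponential, Laplace and Gaussian mechanisms applied to sums over users. For every $d\ge2$ and all large $R$, we construct a class on which such learners need $\Omega(R/(m\alpha^2))$ users whenever each user holds $m<d$ examples. This holds for every finite privacy budget and with unlimited computation. The older bounds that Li et al. improved are therefore optimal for these learners, up to logarithms. The threshold is sharp to within one example: for every class of finite representation dimension and every $m>d$, one exponential mechanism with an additive score needs only $O(d/(m\alpha^2))$ users as $\alpha\to0$.

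## 1 Introduction

Many algorithms for Differential Privacy (DP) (Dwork et al., 2006a) access their data in the same way. Every user evaluates a function on their own examples, the values are added, and the sums are passed to a standard mechanism. This describes noisy gradient descent, private histograms, and the exponential mechanism with an empirical loss. It is also the usual form of private federated learning.

The first generic learners under pure DP had this form. Consider a class $\mathcal C$ with VC dimension $d$ and representation dimension $R$, excess error $\alpha$, and privacy parameter $\varepsilon\le1$. The learner of Beimel et al. (2019) uses $\widetilde O\big(\frac R{\alpha\varepsilon}+\frac R{\alpha^2}\big)$ examples. With $m$ examples per user, the learner of Ghazi et al. (2023) uses $\widetilde O\big(\frac R\varepsilon+\frac R{\sqrt m\alpha\varepsilon}+\frac R{m\alpha^2}\big)$ users.

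Li et al. (2024) replaced $R$ by $d$ in the last term of both bounds, and conjectured a similar improvement of the middle user-level term. They score a hypothesis $h$ by the surrogate error
$$\min_{c\in\mathcal C}\ \big(\mathrm{err}_{\boldsymbol z}(c)+\mathrm{dis}_{\boldsymbol x}(c,h)\big).$$
A single score thus combines $|\mathcal C|$ exact sums before any noise is added. One would like the same guarantee from a learner of the earlier kind, perhaps with a better representation, a better loss, or more rounds.

> *Can standard mechanisms, applied to sums over users, make privacy free?*

### 1.1 Our Results

We study *aggregate algorithms* (Definition 2.2). These are adaptive compositions of Gaussian mechanisms on sums and of exponential mechanisms whose score, for each outcome, is built from boundedly many sums using $+,-,\max,\min$. The number of sums and operations is the *size* of the score. The outcome spaces, the functions evaluated by users, and the post-processing are unrestricted. Some restriction on the learner is needed, since the item-level bound of Li et al. is already nearly optimal among all learners.

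**Item-Level DP.** There is a class with VC dimension at most $2$ and representation dimension $O(R)$ on which every aggregate learner needs $\Omega(R/\alpha^2)$ examples. The separation also holds for finite classes with examples of polynomial length. There, attaining the bound of Li et al. by composing exponential mechanisms requires scores of size $|\mathcal C|^{\Omega(1)}$. Their own score has size $O(|\mathcal C|)$, so it is optimal up to a polynomial.

**User-Level DP.** When $m<d$, private aggregate learners can need
$$\Omega\left(\frac R\varepsilon+\frac R{\sqrt m\alpha\varepsilon}+\frac R{m\alpha^2}\right)$$
users. They achieve neither the improvement proved by Li et al. nor the conjectured one. They also cannot estimate the optimal error, which is the first step of the user-level learner of Li et al., with any number of users.

**More than $d$ Examples per User.** When $m>d$, we give an exponential mechanism with a score of size one that reaches the non-private rate as $\alpha\to0$. Its lower-order term is $R\alpha^{-2+\Theta(1/d)}$, and we prove that a term of this form is necessary.

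Table 1 lists the bounds.

**Table 1.** Worst-case numbers of users for $d\ge2$. In the last row, $d,m,\varepsilon$ are constants.

| Setting | Unrestricted (Li et al., 2024) | Our Aggregate Lower Bound | Aggregate Upper Bound |
|---|---|---|---|
| $m=1$ | $\widetilde O\big(\frac R{\alpha\varepsilon}+\frac d{\alpha^2}\big)$ | $\Omega\big(\frac R{\alpha\varepsilon}+\frac R{\alpha^2}\big)$ (Theorem 4.1) | Matches up to logarithms (Beimel et al., 2019) |
| $m<d$ | $\widetilde O\big(\frac R\varepsilon+\frac R{\sqrt m\alpha\varepsilon}+\frac d{m\alpha^2}\big)$ | $\Omega\big(\frac R\varepsilon+\frac R{\sqrt m\alpha\varepsilon}+\frac R{m\alpha^2}\big)$ (Theorem 5.1) | Matches up to logarithms (Ghazi et al., 2023) |
| $m>d$ | $\widetilde O\big(\frac R\alpha+\frac1{\alpha^2}\big)$ | $\Omega\big(R\alpha^{-2+\frac2{d+1}}\big)$ (Theorem 5.1) | $O(\alpha^{-2})+\widetilde O\big(R\alpha^{-2+\frac2{d+2}}\big)$ (Theorem 6.3) |

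### 1.2 Technical Overview

**Item-Level DP.** Our hard distributions are supported on $R$ points with noisy labels. The support and its optimal labeling form a word of a random code. Any $d$ support points determine the word, which keeps the VC dimension at most $d$.

We show that an aggregate algorithm behaves almost identically on a random codeword and on a uniformly random word. For the latter, the support says nothing about the labeling. The learner must then estimate $R$ unrelated biases.

A direct counting argument fails, because the algorithm knows the code and can have an arbitrarily long description. Even one normalizing constant may involve every concept. We instead bound the Rademacher complexity of the likelihood ratio of a transcript. Averaging over outcomes costs nothing in this measure, and each round contributes in proportion to its budget.

**User-Level DP.** The same argument applies while each user sees fewer than $d$ support points. For larger $m$, we reduce the total mass of the support until few users see $d$ points, and remove those users by group privacy.

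**More than $d$ Examples per User.** A user with $d+1$ points can check whether a hypothesis labels them as some concept does. We add the frequency of failed checks to the score. Hypotheses that rarely fail have the packing numbers of a class of VC dimension $d$, down to a small scale. The remaining hypotheses are penalized by more than they can gain from overfitting.

### 1.3 Related Work

Private learning was introduced by Kasiviswanathan et al. (2011). Beimel et al. (2019) characterized its realizable cost under pure DP by the representation dimension, which Feldman and Xiao (2014) separated from the VC dimension. Li et al. (2025) extended the item-level result of Li et al. (2024) to a general transformation, whose score again minimizes over the class. The recent characterizations of Yu et al. (2027) and Dharangutte and Sanyal (2027) concern unrestricted learners at fixed accuracy. We know of no earlier lower bound of order $R/\alpha^2$ at bounded VC dimension, even for the learner of Beimel et al. with the best choice of representation.

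The closest lower bound is the hierarchy of Feldman and Ghazi (2017), who separate statistical queries on $k$ examples from queries on $k+1$ examples. Cheu and Ullman (2021) separate pan-privacy and shuffle privacy from central DP. These bounds do not extend to our model, since one exponential mechanism with an additive score learns their hard classes, hyperplanes and parities, from few examples. We credit the standard techniques in our proofs where they are used.

## 2 Preliminaries

**Notation.** The domain $\mathcal X$ is countable and $\mathcal Z=\mathcal X\times\{0,1\}$. A dataset is $\boldsymbol z=(\boldsymbol z_1,\dots,\boldsymbol z_n)\in(\mathcal Z^m)^n$, and the item-level setting is $m=1$. The notation $\widetilde O$ hides factors polylogarithmic in $d/\alpha$.

Two datasets are neighbors if they differ in one user's data. An algorithm is $\varepsilon$-DP if the probability of every output event changes by a factor of at most $e^\varepsilon$ between neighbors. An $\varepsilon$-DP algorithm under addition and removal of users is $2\varepsilon$-DP in this sense. The sensitivity of a function is its largest change between neighbors.

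### 2.1 Learning

For a distribution $\mathcal D$ on $\mathcal Z$ with marginal $\mathcal D_{\mathcal X}$, write $\mathrm{err}_{\mathcal D}(h)=\Pr[h(x)\ne y]$ and $\mathrm{dis}(c,h)=\Pr[c(x)\neq h(x)]$. The empirical error on all $nm$ examples is $\mathrm{err}_{\boldsymbol z}(h)$. Let $\eta=\inf_{c\in\mathcal C}\mathrm{err}_{\mathcal D}(c)$. An *$\alpha$-agnostic learner* receives i.i.d. examples from an arbitrary $\mathcal D$ and, with probability at least $2/3$, outputs a hypothesis with error at most $\eta+\alpha$. The hypothesis need not belong to $\mathcal C$.

### 2.2 Probabilistic Representation Dimension

A random finite class $\mathcal H$ is an $(\alpha,\beta)$-representation of $\mathcal C$ if, for each $c\in\mathcal C$ and each marginal, it contains an $h$ with $\mathrm{dis}(c,h)\le\alpha$ with probability at least $1-\beta$. The least achievable uniform bound on $\ln|\mathcal H|$ is $\mathrm{RepD}_{\alpha,\beta}(\mathcal C)$, and $\mathrm{RepD}=\mathrm{RepD}_{1/4,1/4}$. The boosting lemma of Beimel et al. (2019) gives
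$$\mathrm{RepD}_{\alpha,1/20}(\mathcal C)\le(1+\mathrm{RepD}(\mathcal C))\cdot\mathrm{polylog}(1/\alpha).\tag{1}$$

### 2.3 Aggregate Algorithms

**Definition 2.1 (Size).** A *user sum* is a function $\boldsymbol z\mapsto\sum_i\phi_i(\boldsymbol z_i)$, where the $\phi_i:\mathcal Z^m\to\mathbb R$ are arbitrary. A function has *size at most $k$* if it is the last term of a sequence of $k$ functions, each of which is either a user sum or the sum, difference, maximum or minimum of two earlier terms.

**Definition 2.2 (Aggregate Algorithm).** A *$(k,B,\rho)$-aggregate algorithm* runs for an arbitrary fixed number of rounds. In round $t$ it chooses one of the following steps, as a measurable function of the earlier outcomes.

- *Exponential step.* Choose $\varepsilon_t\ge0$, a measure $\mu$ on an outcome space, and a score $s(\boldsymbol z,o)$. For every $o$, the function $s(\cdot,o)$ must have sensitivity at most $1$ and size at most $k$. Draw $o$ with $\mu$-density proportional to $e^{-\varepsilon_ts(\boldsymbol z,o)/2}$, which must be normalizable.
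- *Gaussian step.* Choose $\rho_t\ge0$ and maps $\phi_i$ into a Euclidean space, with $\|\phi_i(u)-\phi_i(u')\|^2\le2\rho_t$ for all $u,u'$. Draw $\sum_i\phi_i(\boldsymbol z_i)+N(0,\mathrm{Id})$.

Every transcript must satisfy $\sum_t\varepsilon_t\le B$ and $\sum_t\rho_t\le\rho$. The output is any function of the transcript. An algorithm is *aggregate* if it has this form for some finite $k,B,\rho$, which may depend on $\mathcal C,n,m,\alpha$ and $\varepsilon$.

Internal randomness is a step with $\varepsilon_t=0$. The Laplace mechanism is an exponential step with score $\|o-f(\boldsymbol z)\|_1$. Noisy gradient descent with per-user clipping is aggregate for every model and loss. A $(k,\varepsilon,0)$-aggregate algorithm is $\varepsilon$-DP. We allow $B$ to exceed the privacy parameter of the output, which covers subsampling and the sparse vector technique.

The learner of Beimel et al. has size $1$. That of Ghazi et al. maximizes clipped sums over a representation $\mathcal H$ and has size $O(|\mathcal H|)$. Both are aggregate even when $\mathcal C$ is infinite. The surrogate error has size at most $2|\mathcal C|$.

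We use the following guarantee of McSherry and Talwar (2007). An exponential step with parameter $\varepsilon$ and uniform $\mu$ on a finite set $\mathcal H$ returns, with probability at least $1-\beta$, an outcome whose score is within $\frac2\varepsilon\ln(|\mathcal H|/\beta)$ of the minimum.

## 3 The Hard Concept Class

Throughout Sections 3–5, fix integers $d\ge2$ and $R\ge\max(d,1000)$, and let $q\ge R^{100d}$ be an integer. A *word* is an element
$$\theta=((w_1,\sigma_1),\dots,(w_R,\sigma_R))\in\Theta=([q]\times\{0,1\})^R.$$
We call $(w_j,\sigma_j)$ its $j$-th *column*. On the domain $\mathcal X_q=([R]\times[q])\cup\{\star\}$, let $c_\theta$ be the indicator of $\{(j,w_j):\sigma_j=1\}$.

Consider a list of $M=\lceil q^{d-1/4}\rceil$ words. An entry is *isolated* if its vector $w$ agrees with that of every other entry in fewer than $d$ positions. We write $\widehat{\mathbb E}$ for the average over the list and $\overline{\mathbb E}$ for the average over $\Theta$.

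A user is *blank* if they hold $m$ copies of $(\star,0)$. A map $\theta\mapsto\boldsymbol z(\theta)$ is *$(r,a)$-local* if each user's data depends on a fixed set of at most $r$ columns, and all users outside a fixed set of at most $a$ users are always blank. A *test* assigns to each output $h$ a function $S_h(\theta)=\mathbf 1[g_h(\theta)\le0]$, where $g_h$ is a sum of functions of single columns.

For $1\le r<d$, put $\Lambda=(d-r)\ln q$. Our bounds apply when
$$k\le e^{\Lambda/8}\qquad\text{and}\qquad Ba+\rho a^2\le\Lambda/200.\tag{2}$$

The main lemma provides one list that looks uniform to all such algorithms, including those designed with knowledge of the list.

**Lemma 3.1 (Indistinguishability).** There is a list of $M$ words, at least $0.9M$ of them isolated, with the following property. For every $1\le r<d$, every $(r,a)$-local map, every test, and every $(k,B,\rho)$-aggregate algorithm $\mathsf A$ satisfying (2), the function $F(\theta)=\Pr[S_{\mathsf A(\boldsymbol z(\theta))}(\theta)=1]$ satisfies
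$$|\widehat{\mathbb E}F-\overline{\mathbb E}F|\le13e^{-\Lambda/100}.$$

Let $\mathcal C_q$ consist of the concepts $c_\theta$ of the isolated entries, so $|\mathcal C_q|\le q^d$. Let $\mathcal C_\infty$ be the union of the classes $\mathcal C_q$ over all $q\ge R^{100d}$, placed on disjoint domains and extended by zero.

**Lemma 3.2.** The classes $\mathcal C_q$ and $\mathcal C_\infty$ have VC dimension at most $d$ and representation dimension at most $12R$.

By Lemma 3.1, a learner for $\mathcal C_q$ must also succeed on uniformly random words. The next lemma records the cost when the support of the word has total mass $p$.

**Lemma 3.3.** Let $1\le r<d$ and $4\alpha\le p\le1$. Put
$$a=20n\min(1,mp),\qquad b=20n\Pr[\mathrm{Bin}(m,p)>r].$$
Let $\mathsf A$ be a $(k,B,\rho)$-aggregate $\alpha$-agnostic learner for $\mathcal C_q$ with $n$ users, satisfying (2). Suppose that either $b=0$, or $\mathsf A$ is $\varepsilon$-DP and $\varepsilon b\le\min(R,\Lambda)/200$. Then
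$$n\ge\frac{Rp}{200m\alpha^2}.$$
If $\mathsf A$ is $\varepsilon$-DP, then also $\varepsilon n\min\big(1,\alpha\sqrt{m/p}\big)\ge R/240$.

## 4 Item-Level Privacy

When $m=1$, we apply Lemma 3.3 with $r=1$, so that $b=0$. On $\mathcal C_\infty$, condition (2) is met by taking $q$ large. On a finite class, a learner can escape (2) by spending enough budget to identify the codeword. Lowering $p$ makes identification more expensive and estimation of the labels cheaper, and we balance the two costs.

**Theorem 4.1.** Let $m=1$ and $\alpha\le1/4$.

1. Every aggregate $\alpha$-agnostic learner for $\mathcal C_\infty$ needs $\Omega(R/\alpha^2)$ examples. If it is $\varepsilon$-DP, it needs $\Omega\big(\frac R{\alpha\varepsilon}+\frac R{\alpha^2}\big)$.
2. Let $k\le q^{(d-1)/8}$, which holds whenever $k\le|\mathcal C_q|^{1/16}$. Every $(k,\varepsilon,0)$-aggregate $\alpha$-agnostic learner for $\mathcal C_q$ needs
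$$\Omega\left(\min\left\{\frac R{\alpha^2},\ \frac1\alpha\sqrt{\frac{Rd\ln q}\varepsilon},\ \frac{d\ln q}{\alpha\varepsilon}\right\}\right)\text{ examples.}$$

For instance, take $d=2$, $\varepsilon=1$, $\alpha=1/R$ and $q=2^{R^3}$, so that examples have $O(R^3)$ bits. The learner of Li et al. uses $\widetilde O(R^2)$ examples. Every composition of exponential mechanisms with the same total budget and scores of size at most $|\mathcal C_q|^{1/16}$ needs $\Omega(R^3)$.

## 5 User-Level Privacy

A user with fewer than $d$ examples sees fewer than $d$ columns, so the item-level argument carries over. For larger $m$, we choose $p$ so that only a small multiple of $R/\varepsilon$ users see $d$ columns.

**Theorem 5.1.** Consider an aggregate $\alpha$-agnostic learner for $\mathcal C_\infty$ with $n$ users, where $\alpha\le1/4$.

1. If $m<d$, then $n\ge R/(200m\alpha^2)$. If the learner is also $\varepsilon$-DP, then
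$$n=\Omega\left(\frac R\varepsilon+\frac R{\sqrt m\alpha\varepsilon}+\frac R{m\alpha^2}\right).$$
2. For every $m$, if the learner is $\varepsilon$-DP with $\varepsilon\le1$ and $m\alpha\le\sqrt\varepsilon/64$, then
$$n\ge\frac R{4000\,\varepsilon}\left(\frac\varepsilon{m^2\alpha^2}\right)^{d/(d+1)}.$$

For fixed $m$ and $\varepsilon$, the second bound is $\Omega(R\alpha^{-4/3})$, whereas the dependence on $R$ in the bound of Li et al. is $\widetilde O(R/\alpha)$. So no fixed number of examples per user lets aggregate learners match that bound in full.

Li et al. also estimate $\eta$ privately, with a number of users that does not depend on $R$. Here the separation is unbounded.

**Theorem 5.2.** Let $R\ge8d$ and $m<d$. No aggregate algorithm, with any number of users, estimates the optimal error of $\mathcal C_\infty$ to within $1/10$ with probability $2/3$ on every distribution.

## 6 Learning with More than $d$ Examples per User

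Now let $\mathcal C$ be any class with VC dimension at most $d$, where $d\geq1$, and let $m>d$. Say that $h$ *fails* on a tuple of $d+1$ points if no concept in $\mathcal C$ agrees with $h$ on all of them. Let $v(h)$ be the probability that $h$ fails on a tuple drawn from $\mathcal D_{\mathcal X}^{d+1}$. Let $\hat v(h)$ be the fraction of users on whose first $d+1$ points $h$ fails.

Put $\gamma=\alpha^{2(d+1)/(d+2)}\le\alpha$. Our learner draws $\mathcal H$ from a $\big(\frac\gamma{d+1},\frac1{20}\big)$-representation. It then runs one exponential step on $\mathcal H$, with parameter $\varepsilon$ and score
$$s(\boldsymbol z,h)=\frac n2\left(\frac\gamma\alpha\,\mathrm{err}_{\boldsymbol z}(h)+\hat v(h)\right).\tag{3}$$
This score is a user sum of sensitivity at most $1$.

We do not claim that a hypothesis with small $v(h)$ is close to $\mathcal C$. It is enough to bound the packing numbers of the set of such hypotheses. The proof adapts the random sampling argument of Dudley (1978). Alon et al. (2007) use a related principle for matrices with few copies of a forbidden pattern.

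**Lemma 6.1.** Let $0<u\le1$ and $400u\ln(e/u)\le\delta\le1$. Suppose the hypotheses in a finite set $G$ have $v(h)\le u^{d+1}$ and pairwise disagreement greater than $\delta$. Then $\ln|G|\le15d\ln(e/\delta)$.

Chaining turns this into a generalization bound.

**Lemma 6.2.** Let $0<u\le1$, $L\ge1+\ln|\mathcal H|$ and $N=nm$. Then
$$\mathbb E\max_{h\in\mathcal H:\ v(h)\le u^{d+1}}|\mathrm{err}_{\mathcal D}(h)-\mathrm{err}_{\boldsymbol z}(h)|=O\left(\sqrt{\frac dN}+\sqrt{\frac{uL\ln(e/u)}N}+\frac{L\ln(e/u)}N\right),$$
where an empty maximum is zero.

Under the square root, $L$ is multiplied by $u$, which will tend to zero with $\alpha$. This removes the representation dimension from the leading term.

**Theorem 6.3.** Let $\mathrm{VC}(\mathcal C)\le d<m$ and $\mathrm{RepD}(\mathcal C)\le R$, where $d,R\ge1$. For $\alpha\le1/4$ and $\varepsilon\le1$, there is a $(1,\varepsilon,0)$-aggregate $\alpha$-agnostic learner for $\mathcal C$ using
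$$O\left(\frac d{m\alpha^2}\right)+\widetilde O\left(\frac R{\varepsilon\,\alpha^{2-2/(d+2)}}\right)\text{ users.}$$

## 7 Conclusion

When users hold fewer than $d$ examples, the bounds of Beimel et al. and Ghazi et al. are optimal for aggregate learners up to logarithms. With more than $d$ examples per user, one additive score makes privacy free at high accuracy, but a lower-order term $R\alpha^{-2+\Theta(1/d)}$ remains necessary. We have not settled the case $m=d$, or whether the correct saving in that exponent is $2/(d+1)$ or $2/(d+2)$. Our results make no claim about the conjecture of Li et al. for unrestricted learners.

## A Additional Preliminaries

The following facts are standard (Shalev-Shwartz and Ben-David, 2014; Boucheron et al., 2013).

### A.1 The Vapnik–Chervonenkis Dimension

By Sauer's Lemma, a subset of $\{0,1\}^t$ with VC dimension at most $d$ has at most $(t+1)^d$ elements, and at most $(et/d)^d$ if $t\ge d$. Homogeneous halfspaces in $\mathbb R^W$ have VC dimension $W$. Hence $t$ linear forms $\ell_i$ on $\mathbb R^W$ produce at most $(t+1)^W$ patterns $(\mathbf 1[\ell_i>0])_{i\le t}$.

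### A.2 Concentration Bounds

For i.i.d. uniform words $\theta^i$ and independent uniform signs $\zeta_i$, let $\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1M\sum_i\zeta_if(\theta^i)$. We use four properties.

- Taking the convex hull does not change $\mathfrak R$.
- A finite class of $[0,1]$-valued functions has $\mathfrak R(\mathcal F)\le\sqrt{2\ln|\mathcal F|/M}$.
- The class $\{\max(f,g):f\in\mathcal F,g\in\mathcal G\}$ has complexity at most $\mathfrak R(\mathcal F)+\mathfrak R(\mathcal G)$, and likewise for $\min$. This follows from contraction and $2\max(f,g)=f+g+|f-g|$.
- If $0\in\mathcal F$, then $\mathbb E\sup_f|\widehat{\mathbb E}f-\overline{\mathbb E}f|\le4\mathfrak R(\mathcal F)$.

We also use Bernstein's maximal inequality. Consider $J$ functions with values in $[-1,1]$ and second moments at most $\delta$. On $N$ i.i.d. examples, the expected largest deviation of an empirical mean from its expectation is
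$$O\big(\sqrt{\delta\ln(2J)/N}+\ln(2J)/N\big).\tag{4}$$

## B Proofs from Section 3

### B.1 Proof of Lemma 3.1

We first define a family of functions on $\Theta$ without reference to the list, and choose the list to be nearly uniform for that family. We then show that the family captures every aggregate algorithm.

**Step 1: counting threshold functions.** Fix $r$ and let $Q=e^\Lambda=q^{d-r}$. We may assume $k=\lfloor Q^{1/8}\rfloor$. Let $V$ be the linear span of the functions on $\Theta$ that depend on at most $r$ columns. Since $q\ge R^{100d}$,
$$\dim V\le(2Rq)^r\le q^{r+1/8},\qquad\ln|\Theta|=R\ln(2q)\le q^{1/8}.$$
Call $f:\Theta\to\mathbb R$ *small* if it has size at most $k$ when elements of $V$ play the role of user sums. Let $\mathcal B$ be the set of functions $\mathbf 1[f>y]$ with $f$ small and $y\in\mathbb R$. The negative of a small function is small and $\Theta$ is finite, so $\mathcal B$ is closed under complement. It contains the constants $0,1$ and every $S_h$.

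We count $\mathcal B$ by sign patterns, as in Goldberg and Jerrum (1995). There are at most $(5k^2)^k$ ways to choose the operations and their arguments. Fix one. The elements of $V$ and the threshold $y$ are then described by at most $2k\dim V$ real parameters.

For a fixed $\theta$, the value $\mathbf 1[f(\theta)>y]$ is computed by a binary decision tree of depth at most $k$, with one comparison for each maximum or minimum and one for the threshold. Given the earlier answers, each comparison asks whether a linear form in the parameters is positive. Over all $\theta$, fewer than $2^k|\Theta|$ forms occur. Therefore
$$\ln|\mathcal B|\le k\ln(5k^2)+2k\dim V\,(k+q^{1/8})\le6k^2q^{r+1/4}.$$
Using $M\ge q^{d-1/4}$ and $q\le Q$, we get $\ln|\mathcal B|/M\le6Q^{-1/4}$. Hence $\mathfrak R(\mathcal B)\le4Q^{-1/8}$.

**Step 2: choosing the list.** Write $\mathrm{clip}(g;y,y')=\min(\max(g,y),y')$. Define
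$$\mathcal F_0=\mathrm{conv}\,\mathcal B,\qquad\mathcal F_{j+1}=\mathrm{conv}\{\mathrm{clip}(g;y,y'):g\in\mathcal F_j,\ 0\le y\le y'\le1\}.$$
These are nested compact convex sets of $[0,1]$-valued functions, each closed under $g\mapsto1-g$. Let
$$\mathcal G=\{gS:g\in\mathcal F_3,\ S\in\mathcal B\}.$$
The constants in $[0,1]$ have complexity at most $M^{-1/2}\le Q^{-1/8}$, so each level adds at most $2Q^{-1/8}$. Since $gS=\min(g,S)$, we obtain $\mathfrak R(\mathcal G)\le14Q^{-1/8}$.

Draw the $M$ words independently and uniformly. By Markov's inequality, the bound
$$|\widehat{\mathbb E}f-\overline{\mathbb E}f|\le Q^{-1/16}\quad\text{for all }f\in\mathcal G\tag{5}$$
fails with probability at most $56Q^{-1/16}$. Summed over $r$, this is at most $112q^{-1/16}<1/2$.

A given entry is not isolated with probability at most
$$MR^dq^{-d}\le1/40.\tag{6}$$
So more than a tenth of the entries are not isolated with probability at most $1/4$. Fix a list for which (5) holds for every $r$ and at least $0.9M$ entries are isolated.

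**Step 3: closure rules.** Say that $f$ has *level $j$ and weight $W$* if $f=c+Wg$ for a constant $c$ and some $g\in\mathcal F_j$. The level and the weight can always be increased. The following rules hold.

(a) If $f$ is small, then $\mathrm{clip}(f;y,y')$ has level $0$ and weight $y'-y$. Indeed, it equals $y+\int_y^{y'}\mathbf 1[f>t]\,dt$.

(b) At a fixed level, weights add under sums and scale by $|c|$ under multiplication by $c$. An average of uniformly bounded functions of weight $W$ has weight $W$. These facts follow from the convexity, symmetry and compactness of $\mathcal F_j$.

(c) Let $\psi$ be $\exp$ or $\ln$, with derivative at most $K$ on an interval containing the range of $f$. If $f$ has level $j$ and weight $W$, then $\psi\circ f$ has level $j+1$ and weight $KW$.

To prove (c), write $\psi\circ f=\chi\circ g$, where $\chi(t)=\psi(c+Wt)$ on $[t_0,t_1]=[\min g,\max g]$. In the convex case,
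$$\chi(g)=\text{const}+\chi'(t_0)\,g+\int_{t_0}^{t_1}\max(g,y)\,\chi''(y)\,dy.$$
The coefficients are nonnegative and total $\chi'(t_1)\le KW$. In the concave case, use $\chi'(t_1)g$ and $\min(g,y)(-\chi''(y))$ instead. The coefficients then total $\chi'(t_0)\le KW$.

**Step 4: exponential steps.** Put $\lambda=\Lambda/200$, so that $Ba\le\lambda$ and $\rho a^2\le\lambda$. Let $\boldsymbol z^0$ be the all-blank dataset. We study the likelihood ratio of a fixed transcript under $\boldsymbol z(\theta)$ and under $\boldsymbol z^0$, as a function of $\theta$. The transcript determines every choice made by the algorithm.

By locality, every user sum becomes an element of $V$, so $s(\boldsymbol z(\theta),o)$ is small. For an exponential step, set
$$u_o(\theta)=-\tfrac{\varepsilon_t}2\big(s(\boldsymbol z(\theta),o)-s(\boldsymbol z^0,o)\big).$$
The sensitivity bound gives $|u_o|\le\varepsilon_ta/2$. By (a) and (b), $u_o$ has level $0$ and weight $\varepsilon_ta$. The log-likelihood ratio of the step is
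$$u_o-\ln\mathbb E_{o'}e^{u_{o'}},$$
where $o'$ has the law of the step on $\boldsymbol z^0$. This has absolute value at most $\varepsilon_ta$. Both $\exp$ and $\ln$ have derivative at most $e^{\lambda/2}$ on the relevant ranges, so it has level $2$ and weight $2\varepsilon_tae^\lambda$.

Let $\ell_E$ be the total over all exponential steps. Then $|\ell_E|\le\lambda$, and $\ell_E$ has level $2$ and weight $2\lambda e^\lambda$.

**Step 5: Gaussian steps.** We divide the noise among users, as in Dwork et al. (2006b). Let $I$ be the set of at most $a$ users who may be non-blank. If $I$ is empty, the Gaussian steps have likelihood ratio $1$. Otherwise, put $\Delta_i=\phi_i(\boldsymbol z_i(\theta))-\phi_i(\boldsymbol z_i^0)$ and refine the step to release
$$o_i=\Delta_i+N(0,\mathrm{Id}/|I|)\qquad(i\in I),$$
with independent noises. The original outcome is recovered as $\sum_{i\in I}o_i+\sum_{i=1}^n\phi_i(\boldsymbol z_i^0)$, so the output law is unchanged.

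The log-likelihood ratio of the refined step is $|I|\sum_{i\in I}(\langle o_i,\Delta_i\rangle-\|\Delta_i\|^2/2)$, which belongs to $V$. So does the total $\ell_G$ over all Gaussian steps. On input $\boldsymbol z(\theta)$, and conditioned on the past, a step contributes a normal variable with some mean $\kappa_t\le a^2\rho_t$ and variance $2\kappa_t$. Its exponential has conditional mean at most $e^{2a^2\rho_t}$. By successive conditioning, $\mathbb Ee^{\ell_G}\le e^{2\lambda}$, and hence
$$\Pr[\ell_G>4\lambda]\le e^{-2\lambda}\quad\text{on input }\boldsymbol z(\theta).\tag{7}$$

**Step 6: conclusion.** For a refined transcript $\omega$ with output $h(\omega)$, let
$$L_\omega=e^{\ell_E+\ell_G},\qquad\widetilde L_\omega=e^{\ell_E+\mathrm{clip}(\ell_G;-4\lambda,4\lambda)}.$$
Write $\mathbb E_0$ for expectation over transcripts on $\boldsymbol z^0$. Then $F(\theta)=\mathbb E_0[L_\omega(\theta)S_{h(\omega)}(\theta)]$. Where $\ell_G>4\lambda$, we have $|L_\omega-\widetilde L_\omega|\le L_\omega$. Where $\ell_G<-4\lambda$, the difference is at most $e^{-3\lambda}$. By (7), replacing $L_\omega$ with $\widetilde L_\omega$ changes each $F(\theta)$ by at most $2e^{-2\lambda}$.

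The function $\ln\widetilde L_\omega$ is bounded by $5\lambda$ in absolute value. It has level $2$ and weight $2\lambda e^\lambda+8\lambda\le4e^{2\lambda}$. By (c),
$$\widetilde L_\omega=c+4e^{7\lambda}g,\qquad g\in\mathcal F_3,\quad|c|\le5e^{7\lambda}.$$
Both $S_{h(\omega)}$ and $gS_{h(\omega)}$ lie in $\mathcal G$. By (5), the two averages of $\widetilde L_\omega S_{h(\omega)}$ differ by at most $9e^{7\lambda}e^{-12.5\lambda}\le9e^{-2\lambda}$. Averaging over $\omega$ and adding the two replacement errors gives $13e^{-2\lambda}$. ∎

### B.2 Proof of Lemma 3.2

Distinct concepts share fewer than $d$ positive points. If $d+1$ points were shattered, a concept containing all of them and a concept containing exactly $d$ of them would contradict this.

For the representation, we use a one-hash Bloom filter (Bloom, 1970). Hash the points independently and uniformly into $[16R]$, and let $\mathcal H$ consist of all Boolean functions of the hash value. A concept $c$ has at most $R$ positive points. The hypothesis that accepts exactly their hash values disagrees with $c$ at any fixed point with probability at most $1/16$. By Markov's inequality, its disagreement is at most $1/4$ with probability at least $3/4$. Finally, $\ln|\mathcal H|\le16R\ln2<12R$. ∎

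### B.3 Proof of Lemma 3.3

**The distributions.** Put $\kappa=4\alpha/p\le1$. An example from $\mathcal D_\theta$ is $(\star,0)$ with probability $1-p$. Otherwise it is $((j,w_j),\sigma_j\oplus\nu)$, where $j$ is uniform in $[R]$ and $\nu$ is an independent bit with mean $(1-\kappa)/2$.

The concept $c_\theta$ is Bayes optimal, and each $j$ with $h(j,w_j)\ne\sigma_j$ adds $4\alpha/R$ to the error of $h$. So, for an isolated entry $\theta$, every successful output passes the test
$$S_h(\theta)=\mathbf 1\big[\,|\{j:h(j,w_j)\ne\sigma_j\}|\le R/4\,\big].$$

Let $\xi$ record, for each of the $nm$ examples, either $\star$ or the pair $(j,\nu)$. Its law $\pi$ does not depend on $\theta$, and the dataset is a function $\boldsymbol z(\theta,\xi)$. Let $\pi_0$ be the corresponding law with unbiased bits $\nu$. Given $\xi$, let $\widehat F(\xi)$ and $\overline F(\xi)$ be the probabilities of passing the test, averaged over the list and over $\Theta$ respectively. Then
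$$\mathbb E_\pi\widehat F\ge0.9\cdot\tfrac23=0.6,\qquad\mathbb E_{\pi_0}\overline F\le e^{-R/8}.\tag{8}$$
The second bound is Hoeffding's inequality: for uniform $\theta$ and $\xi\sim\pi_0$, the vector $\sigma$ is independent of $(w,\boldsymbol z)$.

**Passing to uniform words.** Call a user *heavy* if more than $r$ of their examples differ from $(\star,0)$. Let $E$ be the set of $\xi$ that have at most $a$ non-blank users, at most $b$ heavy users, and $\widehat F(\xi)\ge1/4$. Each of the first two conditions fails with probability at most $1/20$ by Markov's inequality. Hence (8) gives $\pi(E)\ge0.6-0.1-0.25=1/4$.

Fix $\xi\in E$. Put $u=\varepsilon b$, with $u=0$ if $b=0$. Making the heavy users blank gives an $(r,a)$-local map. By group privacy, it changes every probability by a factor of at most $e^u$. By Lemma 3.1, the modified input passes the test on a uniform word with probability at least
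$$e^{-u}/4-13e^{-\Lambda/100}\ge e^{-u}/8.$$
Here we used $u\le\Lambda/200$ and $\Lambda\ge200\ln1000$. Restoring the heavy users gives
$$\overline F(\xi)\ge e^{-2u}/8\ge e^{-R/100}/8\qquad(\xi\in E).\tag{9}$$

**The statistical bound.** Equations (8) and (9) imply $\pi_0(E)\le8e^{R/100-R/8}\le e^{-R/10}$. By the Cauchy–Schwarz inequality,
$$\frac1{16}\le\pi(E)^2\le\pi_0(E)\,\mathbb E_{\pi_0}\!\left[(\pi/\pi_0)^2\right]\le e^{-R/10}(1+p\kappa^2)^{nm}.$$
Thus $16nm\alpha^2/p\ge R/10-\ln16\ge R/11$, which proves the first claim.

**The privacy bound.** By Pinsker's inequality, the laws of one user's part of $\xi$ under $\pi$ and $\pi_0$ have total variation distance at most
$$\delta=\min\big(1,\sqrt{mp\kappa^2/2}\big)\le3\min\big(1,\alpha\sqrt{m/p}\big).$$
Couple $\xi\sim\pi$ and $\xi_0\sim\pi_0$ optimally, user by user. With probability at least $1/4-1/8$, we have $\xi\in E$ and the two differ in at most $8n\delta$ users. Group privacy, (8) and (9) give
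$$e^{-R/8}\ge\tfrac1{64}\,e^{-8\varepsilon n\delta}\,e^{-R/100}.$$
Therefore $8\varepsilon n\delta\ge R/10$, which proves the second claim. ∎

## C Proofs from Sections 4 and 5

A learner for $\mathcal C_\infty$, restricted to $\mathcal X_q$, is a learner for $\mathcal C_q$ with the same parameters. For fixed $n,k,B,\rho$, condition (2) and the inequality $\Lambda\ge R$ hold for all large $q$.

### C.1 Proof of Theorem 4.1

For part 1, take $q$ large and apply Lemma 3.3 with $r=1$ and $p=1$.

For part 2, take $r=1$, so that $b=0$ and $\Lambda=(d-1)\ln q\ge\frac d2\ln q$. For each $p\in[4\alpha,1]$, either $20\varepsilon np>\Lambda/200$ or Lemma 3.3 applies. Hence
$$n\ge\min\left\{\frac\Lambda{4000\,\varepsilon p},\ \frac{Rp}{200\alpha^2}\right\}.$$
Choose the point $p\in[4\alpha,1]$ nearest to $p^*=\alpha\sqrt{\Lambda/(\varepsilon R)}$. The bound is $\Omega(R/\alpha^2)$ if $p^*>1$, it is $\Omega(\Lambda/(\alpha\varepsilon))$ if $p^*<4\alpha$, and it is $\Omega(\sqrt{R\Lambda/\varepsilon}/\alpha)$ otherwise. ∎

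### C.2 Proof of Theorem 5.1

Take $r=d-1$ and $q$ large. If $m<d$, then $b=0$, and Lemma 3.3 with $p=1$ gives part 1.

For part 2, put $x=m^2\alpha^2/\varepsilon\le1$ and $p=x^{1/(d+1)}/m\le1$. Since $\varepsilon\le1$ and $m\alpha\le1/64$,
$$mp\ge x^{1/3}\ge(m\alpha)^{2/3}\ge4m\alpha,$$
so $p\ge4\alpha$. A union bound gives $b\le20n(mp)^d=20nx^{d/(d+1)}$. If $\varepsilon b>R/200$, then $n>Rx^{-d/(d+1)}/(4000\varepsilon)$. Otherwise, Lemma 3.3 gives
$$n\ge\frac{Rp}{200m\alpha^2}=\frac R{200\,\varepsilon}\,x^{-d/(d+1)}.\qquad∎$$

### C.3 Proof of Theorem 5.2

Suppose an aggregate algorithm produces such an estimate $\hat\eta$. Take $q$ large and use the distributions of Appendix B.3 with $p=\kappa=1$, so that the labels are noiseless. For isolated entries, $\eta=0$. The event $\hat\eta\le1/10$ therefore has probability at least $0.6$ on average over the list.

Now let $\theta$ be uniform. By the calculation in (6), with probability at least $39/40$ its vector $w$ agrees with each list entry in fewer than $d$ positions. With probability at least $1-e^{-R/32}$, at least $3R/8$ of its labels are positive. When both hold, every concept misses at least $3R/8-d\ge R/4$ positive support points, so $\eta\ge1/4$. Thus $\hat\eta\le1/10$ has probability at most $1/3+1/40+e^{-R/32}<0.4$.

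For every $\xi$, the dataset is an $(m,n)$-local function of $\theta$, and $\mathbf 1[\hat\eta\le1/10]$ is a test. Applying Lemma 3.1 and averaging over $\xi$ shows that the two probabilities differ by at most $13e^{-\Lambda/100}<0.2$, a contradiction. ∎

## D Proofs from Section 6

### D.1 Proof of Lemma 6.1

Let $J=\lceil20d\ln(e/\delta)\rceil\le21d\ln(e/\delta)$. It suffices to prove $|G|<2^J$. Suppose otherwise, and keep exactly $2^J$ hypotheses. Draw
$$t=\lceil2J/\delta\rceil\le63d\ln(e/\delta)/\delta$$
independent points from $\mathcal D_{\mathcal X}$. The probability that two of the hypotheses agree on all these points is at most $\frac124^Je^{-2J}<1/2$.

Call $h$ *clean* if it fails on no $d+1$ of the $t$ points. Since $\delta\ge400u\ln(e/u)\ge u$, we have $etu/(d+1)\le63e/400<1/2$. So $h$ is not clean with probability at most
$$\binom t{d+1}u^{d+1}\le\left(\frac{etu}{d+1}\right)^{d+1}\le\frac14.$$
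By Markov's inequality, at least half of the hypotheses are clean with probability at least $1/2$. Hence there is a sample on which the clean hypotheses give at least $2^{J-1}$ distinct label vectors.

These vectors shatter no $d+1$ positions, because each of their patterns on those positions is realized by $\mathcal C$. Sauer's Lemma gives
$$2^{J-1}\le(et/d)^d\le\big(63(e/\delta)^2\big)^d.$$
The logarithm of the left side exceeds $13d\ln(e/\delta)$, and that of the right side is less than $7d\ln(e/\delta)$. This is a contradiction. ∎

### D.2 Proof of Lemma 6.2

Assume that $\mathcal H_u=\{h\in\mathcal H:v(h)\le u^{d+1}\}$ is nonempty. Put $\delta_0=400u\ln(e/u)$. Let $J$ be the largest nonnegative integer with $2^{-J}\ge\delta_0$, or $J=0$ if there is none. Then $2^{-J}<2\delta_0$ and $J+1=O(\ln(e/u))$.

For $0\le j\le J$, let $G_j$ be a maximal subset of $\mathcal H_u$ with pairwise disagreement greater than $2^{-j}$. Set $G_{J+1}=\mathcal H_u$. The set $G_0$ has one element, whose expected deviation is $O(N^{-1/2})$.

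Give each element of $G_{j+1}$ a parent in $G_j$ within disagreement $2^{-j}$. The difference between the losses of a child and its parent has second moment at most $2^{-j}$. Following parents down to $G_0$ and applying (4) at each level bounds the remaining expected deviation by
$$O\left(\sum_{j=0}^J\left(\sqrt{\frac{2^{-j}\ln(2|G_{j+1}|)}N}+\frac LN\right)\right).$$
For $j<J$, Lemma 6.1 gives $\ln(2|G_{j+1}|)=O(d(j+1))$, so these square roots sum to $O(\sqrt{d/N})$. The square root for $j=J$ is at most $\sqrt{2\delta_0L/N}$. The other terms total $O(L\ln(e/u)/N)$. ∎

### D.3 Proof of Theorem 6.3

The learner with score (3) is $(1,\varepsilon,0)$-aggregate, and hence $\varepsilon$-DP. We prove excess error $7\alpha$, and the theorem follows by rescaling $\alpha$.

Put $\tau=\alpha^{2/(d+2)}\ge\alpha$, so that $\gamma=\tau^{d+1}=\alpha^2/\tau$. Let $L=1+\mathrm{RepD}_{\gamma/(d+1),1/20}(\mathcal C)$, which is $\widetilde O(R)$ by (1). For a sufficiently large absolute constant $K$, take
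$$n\ge K\left(\frac d{m\alpha^2}+\frac{L\ln(e/\alpha)}{\varepsilon\gamma}\right).$$

Fix $c^*\in\mathcal C$ with error at most $\eta+\alpha$. With probability at least $0.95$, some $h^*\in\mathcal H$ has $\mathrm{dis}(c^*,h^*)\le\gamma/(d+1)$. Condition on such an $\mathcal H$. Then $v(h^*)\le\gamma$ by a union bound, and $\mathrm{err}_{\mathcal D}(h^*)\le\eta+2\alpha$. Each of the following events has probability at least $0.95$.

1. We have $\mathrm{err}_{\boldsymbol z}(h^*)\le\eta+3\alpha$ and $\hat v(h^*)\le2\gamma$.
2. Every $h\in\mathcal H$ with $v(h)>\gamma$ has $\hat v(h)\ge v(h)/2$.
3. For every integer $j\ge0$, every $h\in\mathcal H$ with $v(h)\le2^j\gamma$ has $|\mathrm{err}_{\mathcal D}(h)-\mathrm{err}_{\boldsymbol z}(h)|\le2^j\alpha/4$.
4. The output $h_0$ satisfies $s(\boldsymbol z,h_0)\le s(\boldsymbol z,h^*)+n\gamma/2$.

Event 1 follows from the Hoeffding and Chernoff bounds. Event 2 fails with probability at most $|\mathcal H|e^{-n\gamma/8}$. Event 4 is the guarantee of the exponential mechanism.

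For event 3, apply Lemma 6.2 with $u=\min(1,2^j\tau)$. We have $u^{d+1}\ge\min(1,2^j\gamma)$ and $\ln(e/u)\le\ln(e/\alpha)$. By the choice of $n$, the expected largest deviation is $O(2^{j/2}\alpha/\sqrt K)$. By Markov's inequality, the claim for $j$ fails with probability $O(2^{-j/2}/\sqrt K)$. These probabilities sum to at most $0.05$.

Assume that all four events hold. Events 1 and 4 give
$$\mathrm{err}_{\boldsymbol z}(h_0)+\frac\alpha\gamma\,\hat v(h_0)\le\eta+6\alpha.$$
Let $j\ge0$ be the least integer with $v(h_0)\le2^j\gamma$. If $j=0$, event 3 gives $\mathrm{err}_{\mathcal D}(h_0)\le\eta+7\alpha$. If $j\ge1$, event 2 gives $\hat v(h_0)>2^j\gamma/4$, and event 3 gives
$$\mathrm{err}_{\mathcal D}(h_0)\le\mathrm{err}_{\boldsymbol z}(h_0)+2^j\alpha/4\le\mathrm{err}_{\boldsymbol z}(h_0)+\frac\alpha\gamma\,\hat v(h_0)\le\eta+6\alpha.$$
The total failure probability is at most $1/4$. ∎
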